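# Polynomial-Time Estimation of Non-Parametric Choice Models from Bounded-Size Assortments: How Much Data Is Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard methods for fitting a distribution over rankings to choice data all rely on an NP-hard subproblem. We study how much data allows a polynomial-time method to do without it. There are $n$ items, each assortment has at most $k$ products, and both $k$ and the average accuracy are fixed. With unlimited computation, $O(n\log n)$ observations suffice.

We first give a dynamic polynomial-time method that predicts nearly as well as the best distribution over rankings after $\tilde O(n^{k/2})$ observations, even when assortments and choices are adversarial. It returns choice probabilities rather than rankings. We then consider assortments drawn at random, with a fixed number of slots for each product category. On $\tilde O(n^{k/2})$ such assortments, the subproblem itself can be solved to any fixed additive accuracy. If customers do follow a distribution over rankings, then $\tilde O(n^{\max\{1,d/2\}})$ observations suffice to compute an accurate sparse model. Here $d$ is the number of categories with one slot, plus two if some category has exactly two. With at least three slots in every category, $O(n)$ observations suffice. Under the noisy XOR hypothesis, all these exponents are optimal for disjoint, uniformly sampled categories of equal size.

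## 1 Introduction

A firm that estimates a choice model wants to predict demand for assortments it has never offered. Distributions over rankings are attractive for this purpose, because they include every random utility model. They are also cheap in statistical terms. There are $n!$ rankings of $n$ items, and a number of observations of order $\log n!$ is enough to compete with the best mixture of them.

The obstacle is computation. Ho-Nguyen and Kılınç-Karzan [17] observed that their dynamic estimation method, and the earlier methods of [6, 11, 22], all lead to the same NP-hard optimization problem over rankings. They asked which assortment structures admit a completely efficient method, and gave examples in which the assortments overlap very little.

We study the same question for assortments that overlap heavily. In this regime, additional data can replace computation. The amount needed depends on how the assortments are composed, and we determine its exponent.

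### Non-Parametric Choice Models

There are $n$ items, and item 1 is the no-buy option, which belongs to every assortment. The other items are products. A customer with ranking $\sigma\in S_n$ who is shown $\mathcal A$ selects $\arg\min_{i\in\mathcal A}\sigma(i)$. A non-parametric choice model is a distribution $\lambda$ on $S_n$. We assume nothing about its sparsity or identifiability, and we judge an estimate by its choice probabilities.

### Literature

Polynomial-time cases of the subproblem were found in [17] for disjoint and path-like assortments. Jagabathula and Rusmevichientong [19] obtained others by dynamic programming on a choice graph. At the opposite extreme, Almanza et al. [3] and Chierichetti et al. [8] approximate the best average fit in polynomial time, given choice probabilities for all pairs and for all $k$-element assortments, respectively. This input covers order $n^k$ assortments.

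For pairwise comparisons, Hazan, Kale and Shalev-Shwartz [16] predict nearly as well as the best ranking after $\tilde O(n)$ adversarial rounds. Flattening a $k$-way table into a matrix extends their approach, with $\tilde O(n^{\lceil k/2\rceil})$ rounds.

The exponent $k/2$ is familiar from random constraint satisfaction. Daniely, Linial and Shalev-Shwartz [10] and Barak and Moitra [5] used that connection to exhibit trade-offs between data and time, for sparse halfspaces and for tensor completion. Refutation at this exponent on worst-case hypergraphs with random signs is due to [1, 15, 18]. The last two papers use the Kikuchi matrices of [23]. We borrow their grouping, Cauchy–Schwarz and pruning steps. Those results treat a fixed hypergraph, whereas our assortments may depend on all past outcomes.

### Our Contributions

Throughout, the assortment size $k$ and the accuracy are fixed.

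1. We give a polynomial-time dynamic method for arbitrary, adaptively chosen assortments. Its average regret against every distribution over rankings is small after $\tilde O(n^{k/2})$ observations (Theorem 3.4). It predicts choice probabilities and does not maintain rankings.

2. We show that the subproblem has an additive approximation scheme on $\tilde O(n^{k/2})$ random assortments with independently filled slots, simultaneously for all bounded weights (Theorem 4.3). On such assortments, $\ell_1$-fitting by the method of [17] becomes completely efficient at fixed accuracy, whatever the data.

3. For random category designs and customers who follow a non-parametric model, we compute an accurate sparse model from $\tilde O(n^{\max\{1,d/2\}})$ observations (Theorem 5.1). The integer $d$ depends only on the number of slots in each category. In particular, for every $k\ge3$, every non-parametric model can be estimated in polynomial time from $O(n)$ choices on uniformly random assortments.

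4. We prove that these exponents are optimal for uniform designs (Theorem 6.1). The linear lower bound is unconditional. The superlinear ones assume the hardness of noisy XOR, and for estimation they hold even with $2^{k+2}$ customer types.

Thus two natural designs with the same assortment size can differ greatly. Showing $k$ random products requires order $n$ customers. Showing one random product from each of $k$ categories requires, conditionally, about $n^{k/2}$.

### Outline

Section 2 describes the data. Section 3 develops the dynamic method, and Section 4 treats the subproblem. Section 5 gives the upper bound for category designs, and Section 6 the lower bounds. Section 7 concludes. All proofs are in Appendix A.

## 2 Notation and Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $\Delta_{k+1}$ for the probability simplex on $\{0,\dots,k\}$, and $\mathbb I$ for the indicator function. Superscripts denote time. We assume $n\ge3$ and $k\ge2$.

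Constants in $O(\cdot)$ may depend on $k$. The notation $\tilde O(\cdot)$ also hides dependence on the accuracy $\epsilon$ and a factor $(\log n)^{O(k)}$. Convex programs are solved to inverse-polynomial precision, and we suppress the resulting errors.

### 2.2 Data Collection Process

An *offer* $c\in[n]^k$ places item $c_h$ in slot $h$. An additional slot $0$ always holds $c_0=1$. Repetitions are allowed, so offers describe all assortments with at most $k$ products.

We record the slot of the chosen item. If that item occupies several slots, we record one of them uniformly at random. Equivalently, slot $h$ has the *score* $\sigma(c_h)+U_h$, with $U_0,\dots,U_k$ independent and uniform on $[0,1)$, and the least score wins.

Let $a(\sigma,c)\in\Delta_{k+1}$ be the distribution of the winning slot, and let $p_\lambda(c)=\mathbb E_{\sigma\sim\lambda}\,a(\sigma,c)$. The $\ell_1$-distance between two such vectors is the same whether it is computed over slots or over items.

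**Definition 2.1 (Category design).** The slots $1,\dots,k$ are partitioned into categories. Category $b$ has $k_b$ slots and a known distribution $\pi_b$ on products. Each slot is filled independently from the distribution of its category. The design is *uniform* if the $\pi_b$ are uniform on sets of equal size that partition the products.

A uniform design with one category shows $k$ uniformly random products. Given a design and a true model $\lambda$, the error of a predictor $x$ is
$$\operatorname{err}(x)=\mathbb E_c\|x(c)-p_\lambda(c)\|_1 .$$

## 3 Dynamic Prediction from Arbitrary Assortments

In round $t$ we see an offer $c^t$ and predict $x^t\in\Delta_{k+1}$. We then see a convex loss $L^t$ with subgradients of Euclidean norm at most 1. An example is $\frac13\|x-e_o\|_2^2$, where $o$ is the observed slot. Offers and losses may depend arbitrarily on the past. The *regret* is
$$\sum_{t\le T}L^t(x^t)-\min_\lambda\sum_{t\le T}L^t(p_\lambda(c^t)).$$
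Exponential weights over all $n!$ rankings has regret $O(\sqrt{Tn\log n})$ [7], but takes exponential time.

### 3.1 Reduction to Product Functions

A *product function* has the form $X(c)=\prod_{h=1}^k\phi_h(c_h)$, with $\phi_h:[n]\to[-1,1]$. Put $W=\lceil\log_2((k+1)n)\rceil^k$.

**Lemma 3.1.** *For every $\sigma$ and every slot $o$, the function $a_o(\sigma,\cdot)/W$ is a convex combination of product functions.*

It is therefore enough to compete with product functions under linear gains.

### 3.2 Online Optimization over Matrices

We use matrix multiplicative weights with a constrained diagonal, following [16]. Let $\mathcal X_D$ be the set of positive semidefinite $D\times D$ matrices whose diagonal entries all equal $1/D$.

**Lemma 3.2.** *Let $Y^1,Y^2,\dots$ be at most $T$ symmetric matrices with spectral norm at most $\beta$, such that $\operatorname{tr}(\rho (Y^t)^2)\le v$ for all $\rho\in\mathcal X_D$. One can choose $\rho^t\in\mathcal X_D$ before seeing $Y^t$, in time polynomial in $D$ and $T$, so that for all $\rho\in\mathcal X_D$,*
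$$\sum_t\operatorname{tr}\big((\rho-\rho^t)Y^t\big)\le2\sqrt{vT\ln D}+\beta\ln D .$$

### 3.3 The Dynamic Method

Fix an integer $\ell\in[n]$, which controls the running time. Set
$$q=n/\ell,\qquad M=\ell\, q^{k/2}\ln n .$$
For a horizon $T\ge M$, set
$$B=\sqrt{T/M},\qquad s_j=\big\lceil B\max\{1,q^{k/2-j}\}\big\rceil,\qquad \Gamma=2^{k+3}B .$$

*Buckets.* A *pattern* is a nonempty set $Q\subseteq[k]$ of slots together with an item for each of them. It is *active* if $|Q|=1$, or if at least $s_{|Q|}$ earlier offers match it. We assign each new offer to an active pattern that it matches, with $|Q|$ as large as possible and ties broken by a fixed rule. The offers assigned to one pattern are split into consecutive *buckets* of size $s_{|Q|}$, the last of which may be incomplete.

*Matrices.* Suppose $c^t$ is assigned to a pattern on $Q$. Split $F=[k]\setminus Q$ into fixed sets $F_1,F_2$ whose sizes differ by at most one. Let $V=([n]^\ell)^F$, so that an element of $V$ has one list of $\ell$ items for each slot in $F$.

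Let $\tau<t$ be an earlier round in the same bucket. A *$\tau$-arc* leaving an element of $V$ is obtained by making both of the following changes:

- in each list $h\in F_1$, select an entry equal to $c_h^\tau$ and overwrite it by $c_h^t$;
- in each list $h\in F_2$, select an entry equal to $c_h^t$ and overwrite it by $c_h^\tau$.

Different selections count as different arcs, and loops are allowed. Counting the arcs of all $\tau$ together, discard every arc whose tail has out-degree above $\Gamma$ or whose head has in-degree above $\Gamma$. Let $K^{\tau t}$ be the adjacency matrix of the remaining $\tau$-arcs, symmetrized and scaled so that its entries sum to $|V|$. We will show that at least half of the $\tau$-arcs remain.

> **ALGORITHM 1: Prediction of product functions**
>
> Keep one copy of the method of Lemma 3.2 for each nonempty $Q\subseteq[k]$, with current matrix $\rho_Q$.
>
> **for** $t=1,\dots,T$ **do**
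> 1. Receive $c^t$, and find its bucket and its set $Q$.
> 2. Form $H^t=\sum_\tau g^\tau K^{\tau t}$, summing over earlier rounds in the bucket.
> 3. Output $z^t=(\sqrt B/s_{|Q|})\operatorname{tr}(\rho_QH^t)$.
> 4. Receive $g^t\in[-1,1]$, and update $\rho_Q$ with the matrix $g^tH^t$.

Within a bucket, this is a kernel predictor. The kernel is learned jointly from all buckets with the same $Q$.

**Theorem 3.3.** *For every sequence of at most $T$ rounds and every product function $X$, Algorithm 1 satisfies*
$$\sum_tg^t\big(X(c^t)-z^t\big)=O(M^{1/4}T^{3/4}).$$

Running one copy for each slot gives our first main result.

**Theorem 3.4.** *For $\ell\in[n]$ and $T\ge M$, there is a deterministic method with running time $n^{O(\ell)}\operatorname{poly}(T)$ and regret $O(WM^{1/4}T^{3/4})$ on every sequence of offers and losses. In particular, its average regret is at most $\epsilon$ for a horizon*
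$$T=O\big(\epsilon^{-4}\,n\,(n/\ell)^{k/2-1}(\log n)^{4k+1}\big).$$

The choice $\ell=1$ gives polynomial time and $\tilde O(n^{k/2})$ observations. As $\ell$ grows to $n$, the number of observations falls to $\tilde O(n)$.

## 4 Combinatorial Subproblem

For offers $c^1,\dots,c^m$ and weights $y_j\in[-1,1]^{k+1}$, the normalized subproblem of [17] is
$$\max_{\sigma\in S_n}\ \frac1m\sum_{j\in[m]}\langle y_j,a(\sigma,c^j)\rangle. \tag{1}$$

### 4.1 Approximate Solutions Suffice

The next lemma is the saddle point method of [17] with an inexact subproblem.

**Lemma 4.1.** *Fix an explicit distribution on offers and a target $x(c)\in[0,1]^{k+1}$. Suppose that $\mathbb E\langle y(c),a(\sigma,c)\rangle$ can be maximized over $\sigma$ to within $\epsilon$, for all $y$ with entries in $[-1,1]$. Then $O(\epsilon^{-2})$ such calls yield a model $\hat\lambda$ on $O(\epsilon^{-2})$ rankings with*
$$\mathbb E\|p_{\hat\lambda}(c)-x(c)\|_1\le\min_\lambda\mathbb E\|p_\lambda(c)-x(c)\|_1+2\epsilon .$$

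If weights are available for *all* offers, the maximization is a dense problem. It then yields to the sampling technique of Goldreich, Goldwasser and Ron [14]; see also [8, 13].

**Lemma 4.2.** *Fix a category design and $\epsilon>0$. Given $y:[n]^k\to[-1,1]^{k+1}$, one can maximize $\mathbb E\langle y(c),a(\sigma,c)\rangle$ to within $\epsilon$ in polynomial time, with probability $1-2^{-n}$.*

### 4.2 Random Assortments

In (1), most offers have no weights. We use Algorithm 1 to construct weights for all offers that give every ranking nearly the same value as the original ones. This is a dense model argument in the spirit of [21], with Algorithm 1 replacing the search for a distinguishing ranking.

**Theorem 4.3.** *Fix $\epsilon>0$. Draw $m\ge C\epsilon^{-6}n^{k/2}(\log n)^{4k+2}$ offers independently from a category design, where $C$ depends only on $k$. With probability $1-2^{-\Omega(n)}$ over the offers, the following holds. For every choice of weights, a randomized polynomial-time algorithm solves (1) to within $\epsilon$, with probability $1-2^{-\Omega(n)}$.*

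The weights may depend on the offers. By Lemma 4.1, arbitrary data on these assortments can therefore be fitted in polynomial time, to within $2\epsilon$ of the best average $\ell_1$-distance.

## 5 Structural Assumptions Ensuring Efficient Estimation from Less Data

From now on, offers are drawn independently from a category design. Each customer's ranking is drawn independently from an unknown $\lambda$.

**Definition 5.1 (Order of a design).** Let $u$ be the number of categories with exactly one slot. The *order* of the design is
$$d=\begin{cases}u+2&\text{if some category has exactly two slots,}\\ u&\text{otherwise.}\end{cases}$$

**Theorem 5.1.** *Fix $\epsilon>0$ and a category design of order $d$. There is a polynomial-time method that, for every $\lambda$, uses $\tilde O(n^{\max\{1,d/2\}})$ observations and returns a model $\hat\lambda$ on $O(\epsilon^{-2})$ rankings with $\mathbb E\operatorname{err}(p_{\hat\lambda})\le\epsilon$.*

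*If every category has at least three slots, then $n\cdot\operatorname{poly}(k/\epsilon)+C(k,\epsilon)$ observations suffice.*

**Example 5.2.** For $k=6$ the bounds are as follows.

| Slots per category | Order | Observations |
|---|---|---|
| 1, 1, 1, 1, 1, 1 | 6 | $\tilde O(n^3)$ |
| 2, 2, 1, 1 | 4 | $\tilde O(n^2)$ |
| 3, 1, 1, 1 | 3 | $\tilde O(n^{3/2})$ |
| 2, 2, 2 | 2 | $\tilde O(n)$ |
| 3, 3 or 6 | 0 | $O(n)$ |

By Theorem 6.1, each exponent is conditionally optimal for the uniform design. ∎

### 5.1 What Repeated Slots Reveal

Let $h,h'$ be two slots of category $b$, and define
$$G_b(i,i')=\mathbb P[\text{neither $h$ nor $h'$ wins}\mid c_h=i,\ c_{h'}=i'].$$
By symmetry, this matrix does not depend on which two slots we use. It is a Gram matrix: it averages products of indicators that an item loses to the best of the remaining slots. Different customer types therefore cannot cancel in it.

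For functions on products, let $\langle f,f'\rangle=\mathbb E_{i\sim\pi_b}f(i)f'(i)$ and $\langle f,G_bf'\rangle=\mathbb E_{i,i'\sim\pi_b}f(i)G_b(i,i')f'(i')$. The next lemma is a sampled form of the decomposition of Frieze and Kannan [13].

**Lemma 5.3.** *Let $k_b\ge2$ and $\delta\in(0,1)$. From $O(n/\delta^3)$ observations, one can compute in polynomial time a partition of the products into at most $4^{\lceil1/\delta^2\rceil}$ cells. With probability at least $1-\delta$, it has the property that $\langle f,G_bf\rangle=O(\delta)$ for every $[-1,1]$-valued $f$ with $\pi_b$-mean zero on each cell. The constants are absolute.*

### 5.2 Reducing the Number of Slots

For an outcome $o\in\{0,\dots,k\}$, call a slot *essential* if it is alone in its category, or if it belongs to a two-slot category that contains $o$. At most $d$ slots are essential.

Write $p_o(c)$ for coordinate $o$ of $p_\lambda(c)$. Let $\bar p_o$ be its conditional expectation given the products in the essential slots and only the *cells* of the products in the other slots.

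**Lemma 5.4.** *Suppose that every category with $k_b\ge2$ has a partition with the property in Lemma 5.3. Then $\|p_o-\bar p_o\|_{L^2}\le Ck\,\delta^{1/36}$ for every $o$, where $C$ is absolute.*

Since the number of cells does not grow with $n$, only boundedly many prediction problems with at most $d$ slots remain. Algorithm 1 solves them.

## 6 Lower Bounds

A *noisy $r$-XOR sample* on $n$ variables is a uniform $c\in[n]^r$ together with a label in $\{\pm1\}$. In the *planted* case, a uniform $\phi\in\{\pm1\}^n$ is drawn once, and the label has conditional mean $\alpha\prod_h\phi(c_h)$. In the *null* case, the label is uniform.

**Assumption 6.1 (Noisy XOR hypothesis).** For each $r\ge3$ there is $\alpha\in(0,1)$ such that, for every $\delta>0$, no randomized polynomial-time algorithm distinguishes the two cases with advantage $1/3$ from $n^{r/2-\delta}$ samples, for all large $n$.

Assumptions of this type go back to Feige [12] and Alekhnovich [2]. The exponent is supported by sum-of-squares lower bounds [20].

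**Theorem 6.1.** *Fix the slot counts of a uniform design, and let $d$ be its order. There is $\epsilon>0$ such that the following hold for every $\delta>0$.*

1. *Every method that achieves expected error at most $\epsilon$ for all $\lambda$ needs $\Omega(n)$ observations.*
2. *Under Assumption 6.1, if $d\ge3$, no polynomial-time method achieves expected error at most $\epsilon$ from $n^{d/2-\delta}$ observations. This holds even if $\lambda$ is supported on $2^{k+2}$ rankings and the method may output any efficiently evaluable predictor.*
3. *Under Assumption 6.1, if $k\ge3$, the conclusion of Theorem 4.3 fails for $n\log^2n\le m\le n^{k/2-\delta}$.*

**Observation 6.2.** Run a dynamic method with the squared loss, and average the predictors it uses in the different rounds. Small average regret then gives small expected error. Part 2, applied with one slot per category, thus shows that the exponent $k/2$ in the polynomial-time case of Theorem 3.4 is also conditionally optimal. ∎

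## 7 Conclusion and Future Directions

For assortments of bounded size, polynomial-time prediction is always possible from $\tilde O(n^{k/2})$ observations. When the non-parametric model is correct, the composition of the assortments determines how much of this cost can be avoided. Three randomly filled slots per category avoid all of it.

The results are asymptotic in $n$, and their constants grow quickly with $k$ and $1/\epsilon$. A practical version of Theorem 5.1 would be valuable, as would an extension to assortments whose size grows with $n$. We also leave open whether the regret in Theorem 3.3 can be reduced to $O(\sqrt{MT})$ for every $k$.

## A Proofs

**Proof of Lemma 3.1.** Condition on the relative order of $U_0,\dots,U_k$. The scores can then be replaced by distinct integers with $R=\lceil\log_2((k+1)n)\rceil$ bits, where the integer of slot $h$ depends only on $c_h$.

Attach an independent uniform sign $\xi(\cdot)$ to every bit string. For integers $v,w$, with bits read from the most significant,
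$$\mathbb I(v<w)=\sum_{i=1}^R\mathbb E\big[\xi(v_{<i})\mathbb I(v_i=0)\cdot\xi(w_{<i})\mathbb I(w_i=1)\big].$$
Thus a comparison equals $R$ times an average of products of two $[-1,1]$-valued functions, one for each slot.

Slot $o$ wins exactly when $k$ comparisons hold. Multiply independent representations of these comparisons, and collect the factors by slot. The factor of slot $0$ is a constant in $[-1,1]$, which we absorb into $\phi_1$. □

**Proof of Lemma 3.2.** Let $\eta=\min\{1/\beta,\sqrt{\ln D/(vT)}\}$; the case $D=1$ is trivial. Choose $\rho^t$ to maximize
$$\eta\sum_{\tau<t}\operatorname{tr}(\rho Y^\tau)-\operatorname{tr}(\rho\ln\rho)$$
over $\mathcal X_D$, and let $\Psi^t$ be the maximum.

The maximizer is positive definite. By the optimality conditions, $\ln\rho^t-\eta\sum_{\tau<t}Y^\tau$ is diagonal. Since the diagonal of $\rho$ is fixed, the objective equals $\Psi^t-\operatorname{tr}\rho(\ln\rho-\ln\rho^t)$ on $\mathcal X_D$.

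The Gibbs variational principle, the Golden–Thompson inequality, and $e^x\le1+x+x^2$ for $|x|\le1$ now give
$$\Psi^{t+1}-\Psi^t\le\ln\operatorname{tr}e^{\ln\rho^t+\eta Y^t}\le\ln\operatorname{tr}(\rho^te^{\eta Y^t})\le\eta\operatorname{tr}(\rho^tY^t)+\eta^2v .$$
We have $\Psi^1=\ln D$, and the final value is at least $\eta\sum_t\operatorname{tr}(\rho Y^t)$ for every $\rho\in\mathcal X_D$. Hence the regret is at most $\eta^{-1}\ln D+\eta vT$, which gives the claim. □

**Proof of Theorem 3.3.** By multilinearity, we may assume that the factors $\phi_h$ take values in $\{\pm1\}$. It suffices to bound the contribution of the rounds assigned to one set $Q$. Put $j=|Q|$, $r=k-j$ and $D=|V|=n^{r\ell}$. If $r=0$, then $V$ is a single point and each $\tau$ has one loop.

*Step 1: the buckets.* We claim two properties.

(i) There are at most $3T/s_j$ buckets for $Q$.

(ii) For $J\subseteq F$, at most $s_{j+|J|}$ offers in a bucket take any prescribed values on $J$.

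For (i), there are at most $T/s_j$ full buckets, and at most one incomplete bucket per active pattern. If $j\ge2$, at most $T/s_j$ patterns on $Q$ ever become active. If $j=1$, there are $n$ patterns, and $ns_1\le2B\ell q^{k/2}\le2T$.

Property (ii) is clear for $J=\emptyset$. Otherwise, the offers in question match one pattern on $Q\cup J$. Once $s_{j+|J|}$ of them have arrived, that pattern is active, so no further matching offer is assigned to $Q$.

*Step 2: pruning.* Fix $t$ and an earlier round $\tau$ in its bucket. A $\tau$-arc is specified by one position in each list and by the remaining entries. There are therefore $\ell^rn^{r(\ell-1)}=Dq^{-r}$ of them.

In a uniformly random $\tau$-arc, the remaining entries are independent and uniform. The expected out-degree of its tail is thus at most
$$\sum_{\tau'}2^{|F_2|}\prod_{h\in F_1}\Big(\mathbb I(c_h^{\tau'}=c_h^\tau)+\frac1q\Big)\le2^{|F_2|}\sum_{J\subseteq F_1}s_{j+|J|}\,q^{|J|-|F_1|},$$
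where we expanded the product and used (ii).

Since $j\ge1$, we have $|F_1|\ge(k-j-1)/2\ge k/2-j$. Hence
$$s_{j+|J|}\,q^{|J|-|F_1|}\le2B\max\{q^{|J|-|F_1|},\,q^{k/2-j-|F_1|}\}\le2B .$$
The expected out-degree is therefore at most $2^{r+1}B\le\Gamma/4$. Exchanging $F_1$ and $F_2$ gives the same bound for the in-degree of the head. By Markov's inequality, at least half of the $\tau$-arcs survive.

*Step 3: the matrix learner.* By Step 2, the scaling factor of each $K^{\tau t}$ is at most $2q^r$. So every absolute row sum of $H^t$ is at most $\beta:=2q^r\Gamma$, and this also bounds its spectral norm.

The absolute row sums add up to at most $Ds_j$. Every entry of $\rho\in\mathcal X_D$ has magnitude at most $1/D$. Therefore
$$\operatorname{tr}(\rho(H^t)^2)\le\frac1D\sum_{w\in V}\Big(\sum_{w'\in V}|H^t_{ww'}|\Big)^2\le\beta s_j .$$
We run Lemma 3.2 with this $\beta$ and with $v=\beta s_j$. From $s_j\ge Bq^{k/2-j}$ we get $\beta=O(s_jq^{k/2})$, and hence $\beta\ln D=O(s_jM)$. The regret $R_Q$ of the matrix learner thus satisfies
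$$R_Q=O(s_j\sqrt{MT})=O(s_jT/B).$$

*Step 4: comparison with $X$.* For $w\in V$, let $\psi(w)=\prod_{h\in F}\prod_{i\le\ell}\phi_h(w_{h,i})$. Then $\rho^*=\psi\psi^\top/D$ belongs to $\mathcal X_D$.

Along any $\tau$-arc, the product of $\psi$ at the two ends is $\prod_{h\in F}\phi_h(c_h^\tau)\phi_h(c_h^t)$. This equals $X(c^\tau)X(c^t)$, because the two offers agree on $Q$. Consequently,
$$\operatorname{tr}(\rho^*K^{\tau t})=X(c^\tau)X(c^t).$$

For a bucket $\mathcal B$, let $S_{\mathcal B}=\sum_{t\in\mathcal B}g^tX(c^t)$. Put $\mu=\sqrt B/s_j$. Then
$$\sum_tg^tz^t\ge\mu\Big(\sum_tg^t\operatorname{tr}(\rho^*H^t)-R_Q\Big)\ge\mu\Big(\frac12\sum_{\mathcal B}S_{\mathcal B}^2-\frac T2-R_Q\Big).$$
Now use $S_{\mathcal B}\le1/(2\mu)+\mu S_{\mathcal B}^2/2$, property (i), and $s_j\ge B$. We obtain
$$\sum_tg^t\big(X(c^t)-z^t\big)\le\frac{3T}{2\mu s_j}+\mu\Big(\frac T2+R_Q\Big)=O(T/\sqrt B)=O(M^{1/4}T^{3/4}).\qquad\square$$

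**Proof of Theorem 3.4.** Run Algorithm 1 once for each slot $o$, and collect the outputs in a vector $z^t$. Predict the Euclidean projection $x^t$ of $Wz^t$ onto $\Delta_{k+1}$.

We account for the projection as in [9]. Take $\gamma\in\partial L^t(x^t)$. Let $e$ be the unit vector in the direction $Wz^t-x^t$, or zero if this difference vanishes. Put $\tilde\gamma=\gamma+\|\gamma\|_2e$. For $p\in\Delta_{k+1}$, the projection satisfies $\langle e,x^t-p\rangle\ge0$. Also $\langle\tilde\gamma,Wz^t-x^t\rangle\ge0$, by Cauchy–Schwarz. Hence
$$L^t(x^t)-L^t(p)\le\langle\gamma,x^t-p\rangle\le\langle\tilde\gamma,Wz^t-p\rangle. \tag{2}$$

Give copy $o$ the gain $-\tilde\gamma_o/2\in[-1,1]$. By Lemma 3.1, each coordinate of $p_\lambda/W$ is a convex combination of product functions. Summing (2) with $p=p_\lambda(c^t)$ and applying Theorem 3.3 proves the bound. □

**Proof of Lemma 4.1.** Run online gradient ascent on $y$ with entries in $[-1,1]$, in the $L^2$-norm of the offer distribution. In round $t$, let $\sigma^t$ minimize $\mathbb E\langle y^t,a(\sigma,c)\rangle$ to within $\epsilon$, and use the gain $y\mapsto\mathbb E\langle y,a(\sigma^t,c)-x(c)\rangle$.

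The gain of $y^t$ is at most $\min_\lambda\mathbb E\|p_\lambda-x\|_1+\epsilon$. The radius of the domain and the norms of the gradients are at most $\sqrt{k+1}$. So the average regret is at most $\epsilon$ after $O(\epsilon^{-2})$ rounds.

Let $\hat\lambda$ be uniform on the rankings found. The best average gain in hindsight equals $\mathbb E\|p_{\hat\lambda}-x\|_1$, and the claim follows. □

**Proof of Lemma 4.2.** Let $\pi=\sum_b\pi_b$, and let $L$ be a large integer. Any ranking can be cut greedily into $L'=O(L)$ consecutive blocks, each of which is a single item or a set of products of $\pi$-mass at most $1/L$.

A labelling $\kappa:[n]\to[L']$ defines a random ranking: sort by label, and shuffle uniformly within each label. Let $\Phi(\kappa)$ be its expected objective value. This is an average over $c$ of a quantity in $[-1,1]$ that depends on $\kappa$ only through the labels of $c_0,\dots,c_k$.

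Label the items by the blocks of an optimal ranking. The outcome can change only if two slots hold different items of one block, which has probability at most $k^2/L$. So $\max\Phi$ is within $O(1/L)$ of the optimum.

Call item 1 and the products of mass above $1/L$ *heavy*. There are $O(L)$ heavy items. Split the other products into $O(L)$ groups, each of mass at most $1/L$. Consider the following process, which starts from an optimal labelling and relabels one group at a time.

Two slots fall in the current group with probability $O(L^{-2})$. With the outside labels fixed, $\Phi$ therefore equals
$$\text{const}+\sum_{i\in\text{group}}\pi(i)\,\Phi_i(\kappa(i))\pm O(L^{-2}).$$
Here $\Phi_i$ accounts for the offers in which $i$ occupies one slot and no other slot meets the group. Each value of $\Phi_i$ is the expectation of a quantity bounded by $k$, computed by inserting $i$ into a random offer.

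Estimate all these values from $L^4$ fresh offers. Each estimate has expected error $O(L^{-2})$, so the largest error over the $L'$ labels has expectation $O(1/L)$. Give each product in the group its best estimated label. The expected loss is $O(L^{-2})$ for this group, and $O(1/L)$ over all groups.

The process uses only the labels of the heavy items and the current labels of the $O(L^5)$ sampled items. The algorithm tries all possibilities for these, one of which reproduces the process. It keeps the best resulting labelling and draws a ranking from it. Objective values can be computed exactly by summing over the $n^k$ offers.

For large $L$, the expected gap is at most $\epsilon/2$. Markov's inequality and $n$ independent repetitions complete the proof. □

**Proof of Theorem 4.3.** Take $\ell=1$ and $T=\lceil C'\epsilon^{-4}W^4M\rceil$, with $C'$ large. Run one copy of Algorithm 1 for each slot $o$. Let $w_o^t(c)\in\{\pm1\}$ be the sign of the output that copy $o$ would give in round $t$ if it were shown $c$, with zero counted as positive.

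In round $t$, draw $j_t\in[m]$ uniformly, and draw signs $\xi^t\in\{\pm1\}^{k+1}$ with mean $y_{j_t}$. Show the offer $c^{j_t}$, and return the gains $g^t=(\xi^t-w^t(c^{j_t}))/2$.

By construction, $g_o^tz_o^t\le0$. Apply Theorem 3.3 to product functions and their negatives, and use Lemma 3.1. For every $\sigma$, this gives
$$\Big|\frac1T\sum_t\big\langle\xi^t-w^t(c^{j_t}),\,a(\sigma,c^{j_t})\big\rangle\Big|\le\epsilon .$$
Let $\bar w=\frac1T\sum_tw^t$. Since $T\ge C'\epsilon^{-2}n\ln n$, Azuma's inequality and a union bound over rankings show that, with probability $1-2^{-n}$,
$$\Big|\frac1m\sum_j\big\langle y_j-\bar w(c^j),\,a(\sigma,c^j)\big\rangle\Big|\le2\epsilon\quad\text{for all }\sigma. \tag{3}$$

The function $\bar w$ is determined by $T$ offers and $T$ sign vectors. It thus belongs to a family of at most $(2^{k+1}n^k)^T$ functions, and this family depends neither on $c^1,\dots,c^m$ nor on the weights. By assumption, $m$ is at least a large multiple of $\epsilon^{-2}T\log n$. Hoeffding's inequality and a union bound then give, with probability $1-2^{-n}$ over the offers,
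$$\Big|\frac1m\sum_j\langle\bar w(c^j),a(\sigma,c^j)\rangle-\mathbb E\langle\bar w(c),a(\sigma,c)\rangle\Big|\le\epsilon \tag{4}$$
for all members of the family and all $\sigma$.

Apply Lemma 4.2 to $\bar w$. By (3) and (4), the resulting ranking solves (1) to within $7\epsilon$. Rescale $\epsilon$. □

**Proof of Lemma 5.3.** From $T=O(n/\delta^3)$ observations, form
$$E(f,f')=\frac1T\sum_t\mathbb I(\text{neither $h$ nor $h'$ wins in round }t)\,f(c_h^t)f'(c_{h'}^t).$$
Its expectation is $\langle f,G_bf'\rangle$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the two differ by at most $\delta$ for all pairs of sign vectors. Assume that this event holds.

Alon and Naor [4] give a deterministic polynomial-time algorithm that maximizes a bilinear form over sign vectors to within an absolute constant factor. Start from $\hat G=0$, and apply it to $E(f,f')-\langle f,\hat Gf'\rangle$. If it finds a value of at least $2\delta$, add $\delta f(i)f'(i')$ to $\hat G(i,i')$ and repeat.

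At each update $\langle f,(G_b-\hat G)f'\rangle\ge\delta$, so $\mathbb E(G_b-\hat G)^2$ falls by at least $\delta^2$. This quantity starts at most 1. There are thus at most $\delta^{-2}$ updates, and we impose this limit in any case.

On termination, $|\langle f,(G_b-\hat G)f'\rangle|=O(\delta)$ for all sign vectors. By bilinearity, the same holds for all $[-1,1]$-valued functions. Let the cells be the common level sets of the vectors used in the updates. If $f$ has mean zero on each cell, then $\langle f,\hat Gf\rangle=0$, and the claim follows. □

**Proof of Lemma 5.4.** Let $\Pi_h$ average the product in slot $h$ over its cell. These operators are commuting orthogonal projections, and $\bar p_o$ results from applying them for all inessential slots. It therefore suffices to show that $\|(I-\Pi_h)p_o\|^2=O(\delta^{1/18})$ for each inessential $h$.

Let $b$ be the category of $h$, and let $h'$ be another of its slots. Let $\theta_1$ be the least score outside slot $h$, and $\theta_2$ the least score outside $\{h,h'\}$. Define
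$$f_{\sigma,\theta}(i)=\mathbb P_U[\sigma(i)+U>\theta].$$
Let $\tilde f_{\sigma,\theta}$ be this function minus its cell averages, so that $|\tilde f_{\sigma,\theta}|\le1$.

*Step 1: independent thresholds.* We have $G_b(i,i')=\mathbb E[f_{\sigma,\theta_2}(i)f_{\sigma,\theta_2}(i')]$. Let $(\sigma',\theta_2')$ be an independent copy of $(\sigma,\theta_2)$. Then
$$\mathbb E\langle\tilde f_{\sigma,\theta_2},\tilde f_{\sigma',\theta_2'}\rangle^2=\mathbb E\langle\tilde f_{\sigma,\theta_2},f_{\sigma',\theta_2'}\rangle^2=\mathbb E\langle\tilde f_{\sigma,\theta_2},G_b\tilde f_{\sigma,\theta_2}\rangle=O(\delta).$$
Define $A(\sigma,\sigma')=\mathbb E\big[|\langle\tilde f_{\sigma,\theta_2},\tilde f_{\sigma',\theta_2'}\rangle|\,\big|\,\sigma,\sigma'\big]$. By Cauchy–Schwarz, $\mathbb EA=O(\sqrt\delta)$.

*Step 2: comparing $\theta_1$ with $\theta_2$.* If $o=h$, put $Z=1$. Otherwise, let $Z$ indicate that slot $o$ attains $\theta_1$. In both cases,
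$$(I-\Pi_h)p_o(c)=\pm\,\mathbb E\big[Z\tilde f_{\sigma,\theta_1}(c_h)\mid c\big]. \tag{5}$$
We claim that, for every measurable set $\Theta$,
$$\mathbb P[Z=1,\ \theta_1\in\Theta\mid\sigma]\le2\,\mathbb P[\theta_2\in\Theta\mid\sigma]. \tag{6}$$

If $k_b=2$, then $o\notin\{h,h'\}$, because $h$ is inessential. So $Z=1$ implies $\theta_1=\theta_2$, and (6) holds.

If $k_b\ge3$, let $h''$ be a third slot of the category. We have $\theta_1=\theta_2$ unless $h'$ attains $\theta_1$. By symmetry, the event that $h'$ attains $\theta_1\in\Theta$ is as likely as the event that $h''$ does. The latter implies $\theta_2\in\Theta$. This proves (6).

*Step 3: dependent thresholds.* Squaring (5) and averaging over $c$ gives
$$\|(I-\Pi_h)p_o\|^2=\mathbb E\big[ZZ'\langle\tilde f_{\sigma,\theta_1},\tilde f_{\sigma',\theta_1'}\rangle\big]. \tag{7}$$
The primed variables use an independent ranking and independent $U$'s, but the same products outside slot $h$. Thus $\theta_1$ and $\theta_1'$ are dependent, and Step 1 does not apply directly.

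Fix an integer $J$. For each $\sigma$, split the thresholds into $J$ bins, according to which of $J$ equal subintervals of $[0,1]$ contains $\mathbb E_if_{\sigma,\theta}(i)$. The functions $f_{\sigma,\theta}$ decrease pointwise in $\theta$. Two of them in one bin are therefore within $1/J$ in $L^1$, and within $J^{-1/2}$ in $L^2$. The $L^2$ bound also holds for their centered versions.

Call a bin *light* if, given $\sigma$, it contains $\theta_2$ with probability below $J^{-2}$. By (6), the cases in which $\theta_1$ or $\theta_1'$ lies in a light bin contribute at most $4/J$ to (7).

In all other cases, replace $\theta_1$ and $\theta_1'$ by independent copies $\theta_2$ and $\theta_2'$, conditioned to lie in the same two bins. This changes the inner product by at most $2J^{-1/2}$. The conditioning event has probability at least $J^{-4}$. Hence
$$|\langle\tilde f_{\sigma,\theta_1},\tilde f_{\sigma',\theta_1'}\rangle|\le2J^{-1/2}+J^4A(\sigma,\sigma').$$
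So (7) is at most $4/J+2J^{-1/2}+O(J^4\sqrt\delta)$. Taking $J=\lceil\delta^{-1/9}\rceil$ completes the proof. □

**Proof of Theorem 5.1.** Let $\delta$ be a small constant multiple of $(\epsilon/k^2)^{36}$. Apply Lemma 5.3 to each category with at least two slots. This uses $n\cdot\operatorname{poly}(k/\epsilon)$ observations. The failure event adds at most $2k\delta$ to the expected error, so we condition on success. By Lemma 5.4,
$$\|p_o-\bar p_o\|\le\zeta:=\frac{\epsilon}{8(k+1)}\quad\text{for every }o .$$

Take $T$ fresh observations, and fix an outcome $o$. The *context* of an offer is the list of cells in its inessential slots. The number $R$ of contexts is bounded in terms of $k$ and $\epsilon$.

Within a context, $\bar p_o/W$ is a convex combination of product functions of the essential slots. Indeed, apply Lemma 3.1 and replace each inessential factor by its cell average. After adding dummy slots, we may assume that there are exactly $d'=\max\{2,d\}$ such slots.

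For each context, run Algorithm 1 with $d'$ slots and $\ell=1$. Use the loss $\frac12(x-\mathbb I(o\text{ wins}))^2$ and the projection step (2), with $[0,1]$ in place of the simplex. Let $x_o^t(c)$ be the prediction that would be made for $c$ in round $t$.

The indicator has conditional mean $p_o(c)$, and each offer is independent of the past. Taking expectations in the regret bound therefore gives
$$\frac1T\sum_t\mathbb E\|x_o^t-p_o\|^2\le\|\bar p_o-p_o\|^2+O\Big(RW\big(n^{d'/2}\ln n\,/\,T\big)^{1/4}\Big).$$
For $T=\tilde O(n^{d'/2})$, the right side is at most $4\zeta^2$. By convexity, $x_o=\frac1T\sum_tx_o^t$ satisfies $\mathbb E\|x_o-p_o\|\le2\zeta$.

If every category has at least three slots, no slot is essential, and $\bar p_o$ is constant on each context. In that case, let $x_o$ be the empirical frequency of $o$ in the context, or zero if the context is unobserved. Then $\mathbb E\|x_o-\bar p_o\|^2\le2R/T$. So a number $T=C(k,\epsilon)$ of observations gives the same bound.

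In both cases $\mathbb E\operatorname{err}(x)\le\epsilon/4$. Tabulate $x$ on all offers, and apply Lemmas 4.1 and 4.2 with accuracy $\epsilon/8$. Repeat each call enough times that failures add at most $\epsilon/8$ to the expected error. By the triangle inequality, the resulting model satisfies
$$\operatorname{err}(p_{\hat\lambda})\le2\operatorname{err}(x)+\epsilon/4 .$$
Its expected error is thus at most $\epsilon$. □

**Proof of Theorem 6.1.** Let $\nu=\Theta(n)$ be the size of each category.

*Part 1.* Choose a uniformly random subset of the first category. Let $\lambda$ be a single ranking that puts exactly this subset above item 1.

After fewer than $\nu/(2k)$ observations, at least half of the category has never been shown. For large $n$, a new offer fills the slots of this category with distinct unseen products with probability at least $3^{-k}$. Given the data, its no-buy probability is then 1 with probability $2^{-k_1}$, and 0 otherwise. Every predictor therefore has expected error at least $6^{-k}$.

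*Part 2.* We identify the XOR variables with products in $d$ disjoint blocks, each of size $\Theta(n)$. We keep only the samples whose $h$-th index lies in the $h$-th block for every $h$. These form a constant fraction of all samples. Write $\chi(c)$ for the product of the $d$ planted signs. All products outside the blocks are ranked last, in a fixed order.

*Case A: no category has exactly two slots.* Here $d=u$, and the blocks are the one-slot categories. A customer draws $\omega\in\{\pm1\}^u$ with probability $2^{-u}(1+\alpha\prod_b\omega_b)$. A product $i$ in block $b$ is ranked above item 1 exactly when $\omega_b\phi(i)=-1$. These products are ordered by block, and then by index.

For an offer with product $c_b$ from block $b$, put $z_b=\omega_b\phi(c_b)$. The customer buys from the first block with $z_b=-1$, and buys nothing if there is none. The vector $z$ is uniform given its product, and this product has mean $\alpha\chi(c)$.

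We can therefore simulate an observation exactly from one planted sample: draw $z$ uniformly among the vectors whose product equals the label. Moreover,
$$\mathbb P[\text{no-buy}\mid c]=2^{-u}\big(1+\alpha\chi(c)\big). \tag{8}$$

*Case B: some category has exactly two slots.* Take $\nu$ even, and split one such category into halves $P_0$ and $P_1$. These are two further blocks. Place each of their products $i$ on $\mathbb Z_4$, at the position $\operatorname{pos}(i)$ given below.

| | $\phi(i)=1$ | $\phi(i)=-1$ |
|---|---|---|
| $i\in P_0$ | 0 | 2 |
| $i\in P_1$ | 1 | 3 |

A customer draws $(\omega_0,\dots,\omega_u)$ with probability $2^{-u-1}(1+\alpha\prod_b\omega_b)$, and a uniform shift $s\in\mathbb Z_4$. The ranking begins with the products selected as in Case A. Next comes $P_0\cup P_1$, sorted by $(\omega_0\operatorname{pos}(i)+s)\bmod4$. Ties follow a fixed order or its reverse, according to a fair coin. Item 1 comes after these. The model has at most $2^{u+4}\le2^{k+2}$ rankings.

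Suppose that both slots of the category hold products from the same half. Each slot then beats the other with probability $1/2$, whatever the value of $\omega$. Also, $(z_1,\dots,z_u)$ is uniform. Such an observation can be simulated without a sample.

Otherwise, the slots hold some $i\in P_0$ and $i'\in P_1$. Then $\operatorname{pos}(i')-\operatorname{pos}(i)\equiv\phi(i)\phi(i')\pmod4$. With $z_0=\omega_0\phi(i)\phi(i')$, product $i$ precedes $i'$ with probability $\frac12+\frac{z_0}4$. The vector $(z_0,\dots,z_u)$ is uniform given its product, and this product has mean $\alpha\chi(c)$. So one sample again gives an exact simulation, and
$$\mathbb P[i\text{ is chosen}\mid c]=2^{-u}\Big(\frac12+\frac{\alpha\chi(c)}4\Big). \tag{9}$$

*The distinguisher.* Run the supposed estimator on simulated observations. Predict $\chi(c)$ by comparing its estimate of (8) or (9) with the value of that expression at $\alpha=0$.

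The offers to which these formulas apply have probability at least $1/2$. A wrong sign on such an offer requires an error of at least $\alpha2^{-k}$. Take $\epsilon\le\alpha2^{-k}/200$. By Markov's inequality, in the planted case, with probability at least $9/10$ the predicted sign is wrong on at most a tenth of these offers. It then has correlation at least $4\alpha/5$ with the labels of fresh samples.

In the null case, this correlation is zero. Hence $O(\alpha^{-2})$ further samples distinguish the two cases. In total we used $O(n^{d/2-\delta})$ samples, contradicting Assumption 6.1 with $\delta/2$ in place of $\delta$.

*Part 3.* Choose $k$ disjoint blocks of size $\lfloor\nu/k\rfloor$, one for each slot and contained in its category. Call an offer *aligned* if every slot holds a product from its own block. This event has probability bounded below by a positive constant.

Generate $m$ independent offers from the design, using a noisy $k$-XOR sample for each aligned offer. Give its no-buy slot a weight equal to the label, and set all other weights to zero.

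In the null case, Hoeffding's inequality and a union bound show that, with high probability, every ranking has value $O(\sqrt{n\log n/m})=o(1)$.

In the planted case, consider the model of Case A on these $k$ blocks, with $\omega$ uniform subject to $\prod_b\omega_b=1$. Its no-buy probability on an aligned offer is $2^{-k}(1+\chi(c))$. Its expected value on such an offer is therefore $\alpha2^{-k}(1+\mathbb E_c\chi(c))$. With high probability over $\phi$, we have $\mathbb E_c\chi(c)=o(1)$. By Hoeffding's inequality, some ranking then has value at least a positive constant, with high probability.

For small enough $\epsilon$, solving (1) to within $\epsilon$ would thus distinguish the two cases, contradicting Assumption 6.1. □
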